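# A short proof of global convergence of the nonmonotone MBFGS method for nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Zhang proved that the MBFGS method with a nonmonotone Armijo type line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$, provided that the objective is continuously differentiable, the initial level set is bounded and the gradient is Lipschitz continuous near that set. We give a short, self-contained proof based on one inequality for the quantity $e^{\operatorname{tr}B_k}/\det B_k$. The proof needs Lipschitz continuity only on the level set itself, and it allows the quadratic term of the line search to be dropped.

*MSC:* 90C30; 65K05

*Keywords:* Nonmonotone line search; MBFGS method; Global convergence

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a continuously differentiable, possibly nonconvex function $f$. We write $g=\nabla f$ and $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

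The nonmonotone line search of Grippo, Lampariello and Lucidi [5] fixes an integer $M\ge0$ and compares each trial value of $f$ with

$$F_k=\max_{0\le j\le \min\{k,M\}} f(x_{k-j}). \tag{1.2}$$

Han and Liu [6] proved convergence of a nonmonotone BFGS method for convex functions. Without convexity, the BFGS method can fail even with a monotone search [3,9]. The modified update (MBFGS) of Li and Fukushima [8] repairs this, and Zhou and Zhang [13, Theorem 3.3] extended its convergence to a nonmonotone Armijo type search containing an extra term $-\delta_2\|\alpha d_k\|^2$ with $\delta_2>0$.

The proof in [13] has three stages. It invokes a counting theorem of Byrd and Nocedal [1] to obtain a set of good iterations. It then shows that the steps tend to zero, by the induction over shifted maximizing indices from [5]. Finally, it passes to limits of iterates and normalized directions.

The purpose of this paper is to prove the same theorem without any of these stages. For the quasi-Newton matrices $B_k$, put $W_k=e^{\operatorname{tr}B_k}/\det B_k$. Under the assumptions of [13], we show that whenever $\|g_k\|\ge\varepsilon$,

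$$W_{k+1}\le K\,\bigl(F_k-f(x_{k+1})\bigr)\,W_k, \tag{1.3}$$

where $K$ does not depend on $k$. The factors $F_k-f(x_{k+1})$ are bounded, and every late block of $M+1$ iterations contains a very small one. So if the gradients stayed away from zero, $W_k$ could not stay above $1$, as it must.

The ingredients have a history. The use of trace and determinant is due to Powell [10], and $\ln W_k$ is the potential of Byrd and Nocedal [1]. The closest precedents for (1.3) are analyses of monotone BFGS that relate this potential directly to the decrease of $f$: see Rodomanov [11] and Jin, Jiang and Mokhtari [7] for strongly convex functions, and Ding, Jin, Yang and Zhou [4] for convex functions. In particular, [11, Theorem 4.12] treats unit and reduced steps by the same case distinction as we do. Grouping nonmonotone iterations into blocks is an idea found in Han and Liu [6] and Dai [2]. Our contribution is the form (1.3), in which these ideas combine into a proof of about one page.

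Our argument also covers $\delta_2=0$, which is the search of [5] with unit initial trial step. We claim no priority for this case. Xiao, Sun and Wang [12] also treat a nonmonotone modified BFGS method without convexity, and we have not been able to consult their proof.

Section 2 recalls the method and the standard facts about its update. Section 3 contains the convergence proof.

## 2. Algorithm

For $\delta_2>0$, the following is Algorithm 2.1 of [13].

**Algorithm 2.1** (*Nonmonotone MBFGS method*).

Step 1: Choose $x_0\in R^n$, $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$, $C,r>0$ and an integer $M\ge0$. Set $B_0=I$ and $k=0$.

Step 2: Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

Step 3: Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le F_k+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2. \tag{2.1}$$

Step 4: Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$ and

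$$z_k=y_k+C\|g_k\|^rs_k+\max\Bigl\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Bigr\}s_k. \tag{2.2}$$

Step 5: Put

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}, \tag{2.3}$$

increase $k$ by one and return to Step 2.

The next proposition is classical. We include its proof so that nothing has to be quoted.

**Proposition 2.1.** *Algorithm 2.1 is well defined, every $B_k$ is symmetric positive definite, and*

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|z_k\|^2}{z_k^Ts_k},\qquad \det B_{k+1}=\frac{z_k^Ts_k}{s_k^TB_ks_k}\det B_k. \tag{2.4}$$

**Proof.** Let $B_k$ be symmetric positive definite and $g_k\ne0$, so that $g_k^Td_k<0$. Condition (2.1) says that $\varphi_k(\alpha)\le F_k-f(x_k)$, where

$$\varphi_k(t)=f(x_k+td_k)-f(x_k)-\delta_1tg_k^Td_k+\delta_2t^2\|d_k\|^2. \tag{2.5}$$

It holds for small $\alpha>0$, because $\varphi_k(0)=0$, $\varphi_k'(0)=(1-\delta_1)g_k^Td_k<0$ and $F_k\ge f(x_k)$. By (2.2),

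$$z_k^Ts_k\ge C\|g_k\|^r\|s_k\|^2>0. \tag{2.6}$$

By the Cauchy–Schwarz inequality, the first two terms of (2.3) form a positive semidefinite matrix whose kernel is spanned by $s_k$. The last term is positive semidefinite and is positive on $s_k$. Hence $B_{k+1}$ is positive definite.

The trace formula is immediate. For the determinant, omit the index $k$ on the right and write $B_k^{-1}B_{k+1}=I+UV^T$ with the $n\times2$ matrices $U=(-s,\;B^{-1}z)$ and $V=(Bs/s^TBs,\;z/z^Ts)$. Then

$$\det(I+UV^T)=\det(I_2+V^TU)=\det\begin{pmatrix}0& z^Ts/s^TBs\\ -1& *\end{pmatrix}=\frac{z^Ts}{s^TBs}.\qquad\square$$

## 3. Global convergence

Throughout this section we make the following assumption. It is implied by that of [13], where (3.1) is required on a neighborhood of $\Omega$.

**Assumption A.** The set $\Omega=\{x\in R^n \mid f(x)\le f(x_0)\}$ is bounded, and for some $L>0$,

$$\|g(x)-g(y)\|\le L\|x-y\|,\quad \forall x,y\in\Omega. \tag{3.1}$$

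Since $\Omega$ is compact, $\gamma=\max_\Omega\|g\|$ and $\Delta=f(x_0)-\min_\Omega f$ are finite. By (2.1) we have $f(x_{k+1})<F_k$, so $F_{k+1}\le F_k\le F_0=f(x_0)$. Thus all iterates lie in $\Omega$, the sequence $\{F_k\}$ is nonincreasing and bounded below, and

$$0<F_k-f(x_{k+1})\le\Delta. \tag{3.2}$$

Define

$$q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2}=\frac{|g_k^Td_k|}{\|d_k\|^2},\qquad a_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}=\frac{\|g_k\|^2}{|g_k^Td_k|},\qquad W_k=\frac{e^{\operatorname{tr}B_k}}{\det B_k}.$$

The Cauchy–Schwarz inequality gives $0<q_k\le a_k$. Also $W_k\ge e^n$, because $W_k$ is the product of the numbers $e^\lambda/\lambda\ge e$ over the eigenvalues $\lambda$ of $B_k$.

The first lemma is the usual lower bound for a backtracking step, proved using only points of $\Omega$.

**Lemma 3.1.** *If $\alpha_k<1$, then $\alpha_k\ge cq_k$, where $c=\min\{1,\rho(1-\delta_1)/(L+2\delta_2)\}$.*

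**Proof.** The trial step $\alpha_k/\rho$ was rejected, so $\varphi_k(\alpha_k/\rho)>0$. Since $\varphi_k(0)=0$ and $\varphi_k'(0)<0$, the minimum of $\varphi_k$ on $[0,\alpha_k/\rho]$ is negative and is attained at an interior point $t$. From $\varphi_k(t)<0$ we get $x_k+td_k\in\Omega$. From $\varphi_k'(t)=0$ and (3.1) we then get

$$(1-\delta_1)|g_k^Td_k|=\bigl(g(x_k+td_k)-g_k\bigr)^Td_k+2\delta_2t\|d_k\|^2\le(L+2\delta_2)\,t\,\|d_k\|^2.$$

Hence $\alpha_k>\rho t\ge cq_k$. $\square$

The second lemma is inequality (1.3). The same quantity $q_ke^{-a_k}$ bounds, up to constants, the growth of $W_k$ from above and the gap $F_k-f(x_{k+1})$ from below.

**Lemma 3.2.** *For each $\varepsilon>0$ there is a constant $K>0$ such that, whenever $\|g_k\|\ge\varepsilon$,*

$$W_{k+1}\le K\,\bigl(F_k-f(x_{k+1})\bigr)\,W_k. \tag{3.3}$$

**Proof.** Put $\mu=C\varepsilon^r$ and $\Lambda=2L+C\gamma^r$. By (2.6), (2.2) and (3.1), we have $z_k^Ts_k\ge\mu\|s_k\|^2$ and $\|z_k\|\le\Lambda\|s_k\|$. So (2.4) gives

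$$\frac{W_{k+1}}{W_k}=\exp\Bigl(\frac{\|z_k\|^2}{z_k^Ts_k}-a_k\Bigr)\frac{q_k\|s_k\|^2}{z_k^Ts_k}\le\frac{e^{\Lambda^2/\mu}}{\mu}\;q_ke^{-a_k}. \tag{3.4}$$

Recall that $e^a\ge\max\{a,a^2\}$ for $a>0$. If $\alpha_k=1$, then $\alpha_k/a_k\ge a_ke^{-a_k}\ge q_ke^{-a_k}$. If $\alpha_k<1$, then $\alpha_k/a_k\ge cq_ke^{-a_k}$ by Lemma 3.1. In both cases, (2.1) yields

$$F_k-f(x_{k+1})\ge\delta_1\alpha_k|g_k^Td_k|=\delta_1\|g_k\|^2\,\frac{\alpha_k}{a_k}\ge\delta_1\varepsilon^2c\;q_ke^{-a_k}. \tag{3.5}$$

Comparing (3.4) with (3.5) proves (3.3) with $K=e^{\Lambda^2/\mu}/(\mu\delta_1\varepsilon^2c)$. $\square$

We can now prove the main theorem.

**Theorem 3.3.** *Under Assumption A, Algorithm 2.1 either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** If not, the sequence is infinite and $\|g_k\|\ge\varepsilon$ for some $\varepsilon>0$ and all $k$. Fix $k$ and multiply the inequalities (3.3) for the indices $k,\dots,k+M$. By (1.2), one of these indices, say $j$, satisfies $f(x_{j+1})=F_{k+M+1}$, and therefore

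$$F_j-f(x_{j+1})\le F_k-F_{k+M+1}.$$

Using (3.2) for the other $M$ indices, we obtain

$$W_{k+M+1}\le K^{M+1}\Delta^M\,(F_k-F_{k+M+1})\,W_k. \tag{3.6}$$

Since $\{F_k\}$ converges, it follows that $W_{k+M+1}\le W_k/2$ for all large $k$. This is impossible, because $W_k\ge e^n$ for every $k$. $\square$

**Remark.** The proof also gives an explicit, though crude, iteration bound. Suppose that $N\ge1$ and $\|g_k\|\ge\varepsilon$ for all $k<N(M+1)$. Multiply (3.6) over $k=0,M+1,\dots,(N-1)(M+1)$. The $N$ differences $F_k-F_{k+M+1}$ have sum at most $\Delta$, and $W_0=e^n\le W_{N(M+1)}$. The arithmetic–geometric mean inequality, used as in [4], then gives $1\le\bigl((K\Delta)^{M+1}/N\bigr)^N$. Hence $N\le(K\Delta)^{M+1}$.

## 4. Conclusions

When the initial level set is bounded and the gradient is Lipschitz continuous on it, the convergence theorem of Zhou and Zhang follows from multiplying inequality (3.3) over $M+1$ consecutive iterations. The proof needs no counting theorem, no proof that $s_k\to0$ and no convergent subsequences, and it holds for every $\delta_2\ge0$. For $\delta_2>0$ the algorithm is unchanged, so we refer to [13] for numerical experiments.
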